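\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Tt}{\widetilde\Theta}
\newcommand{\Qlip}{\mathsf{Q}_{\mathrm{lip}}}
\newcommand{\Qsm}{\mathsf{Q}_{\mathrm{sm}}}

\title{Group Distributionally Robust Optimization\\with Near-Optimal Query Complexity}
\author{Claude}
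\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many evaluations of individual losses are needed to minimize the largest of $M$ group risks, each a weighted average of $N$ convex losses. We determine this number for every system of groups, up to logarithmic factors and one pass over the data. For Lipschitz losses it is $N+\eps^{-2}+\sum_i(\sigma_i/\eps)^{2/3}$, where $\sigma_i$ is the largest weight that any group gives to example $i$. For disjoint groups of equal size, the last term is $N^{1/3}M^{2/3}\eps^{-2/3}$. This improves on the $N\eps^{-2/3}$ of ball oracle acceleration and shows that $M\eps^{-2/3}$ is unattainable. The upper bound is achieved by Ledger, a stochastic primal-dual algorithm that stores two affine lower bounds for each loss. A variant of Ledger gives the corresponding characterization for smooth losses.
\end{abstract}

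\section{Introduction}\label{sec:intro}
A learning problem with grouped data has three parts: a set of models $\W\subset\R^d$, losses $\ell_1,\ldots,\ell_N$ on the training examples, and $M$ groups. We describe the groups by a matrix $P\in\R^{M\times N}$ whose rows are probability vectors. Typically row $g$ is uniform over the members of group $g$, but the groups may overlap and the weights may be uneven. A model with a small average loss can still fail on one group. \emph{Group distributionally robust optimization} (group DRO) guards against this by solving
\begin{equation}\label{eq:obj}
\min_{w\in\W}\Big[F(w):=\max_{g\in[M]}f_g(w)\Big]\quad\text{where}\quad f_g(w):=\sum_{i=1}^N P_{gi}\,\ell_i(w).
\end{equation}
This objective is used against spurious correlations \citep{sagawa}, in federated learning \citep{mohri}, and in minimax fairness \citep{martinez}.

The standard measure of cost is the number of \emph{queries}, each returning the value and a subgradient of one loss at one point. Suppose that the losses are convex and $1$-Lipschitz and that $\W$ has diameter at most one. Two extreme cases are understood. With a single group, $\Theta(\eps^{-2})$ queries are needed to reach accuracy $\eps$. With one group per example, the answer is $\Tt(N\eps^{-2/3}+\eps^{-2})$ \citep{cjjs21,asi}. \citet{ch} extended the latter upper bound to every $P$ and left open how far it can be improved when $M\ll N$, which is the usual situation. A natural hope is that $N\eps^{-2/3}$ can be replaced by $M\eps^{-2/3}$. \emph{This paper determines the query complexity of group DRO as a function of the groups.}

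\paragraph{Contributions.}
Let $\sigma_i:=\max_g P_{gi}$ be the \emph{peak weight} of example $i$, and let $\mathcal P$ be the convex hull of the rows of $P$. We give algorithms whose query complexities are, up to factors logarithmic in $M$ and $1/\eps$,
\begin{align}
&N+\sum_{i=1}^N\Big(\frac{\sigma_i}{\eps}\Big)^{2/3}+\frac1{\eps^2}&&\text{for $1$-Lipschitz losses,}\label{eq:liprate}\\
&N+\sum_{i=1}^N\Big(\frac{\sigma_i}{\eps}\Big)^{1/3}+\max_{p\in\mathcal P}\sum_{i=1}^N\Big(\frac{p_i}{\eps}\Big)^{1/2}&&\text{for $1$-smooth losses.}\label{eq:smrate}
\end{align}
For \emph{every} matrix $P$, we prove lower bounds for randomized algorithms that match these rates up to logarithmic factors and the additive $N$. That term is also necessary whenever the data are partitioned into two or more groups. Table~\ref{tab:rates} compares the rates with earlier ones. In the Lipschitz case the improvement reaches a factor of $\eps^{-2/3}$, and the rate $N+M\eps^{-2/3}+\eps^{-2}$ is impossible.

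\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Losses & Reference & Queries\\
\midrule
Lipschitz and bounded & \citet{njls,soma} & $M\eps^{-2}$\\
Lipschitz & \citet{ch} & $N\eps^{-2/3}+\eps^{-2}$\\
Lipschitz & Theorems~\ref{thm:lip} and~\ref{thm:lower} (tight) & $N+N^{1/3}M^{2/3}\eps^{-2/3}+\eps^{-2}$\\
\midrule
Lipschitz and smooth & \citet{ch} & $N\eps^{-2/3}+N^{3/4}\eps^{-1}$\\
Lipschitz and smooth & \citet{yu} & $N+\sqrt{NM}\,\eps^{-1}$\\
Smooth & Theorems~\ref{thm:smooth} and~\ref{thm:lower} (tight) & $N+N^{2/3}M^{1/3}\eps^{-1/3}+\sqrt{N/\eps}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Query complexity} for $M\ge2$ disjoint groups of equal size, omitting logarithmic factors.}
\label{tab:rates}
\end{table}

\paragraph{Related Work.}
Stochastic mirror descent treats \eqref{eq:obj} as a game and uses $\Ot(M\eps^{-2})$ samples when the losses are bounded. This is optimal for population risks that can only be sampled \citep{njls,soma,haghtalab,zhang}, but it makes no use of the data set being finite. For finite data, the closest work is that of \citet{ch}, which combines ball oracle acceleration with multilevel Monte Carlo estimates of the group risks. \citet{yu} use variance-reduced mirror prox for smooth losses. For smooth Lipschitz losses and one group per example, \citet{cjjs24} obtain $\Ot(N\eps^{-1/3}+\eps^{-2})$.

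Several parts of our method have precedents. Tables of stale gradients and of lower models appear in SAGA \citep{saga} and MISO \citep{miso}. \citet{prospect} compute adversarial weights from a table of stale losses to minimize spectral risks. Exponential weights with upward-biased estimates go back to \citet{auer}, and sampling nonnegative increments to relative accuracy is used in packing and covering \citep{ky}. Our update extrapolates from a stored gradient, as in \citet{rgem}, and is pulled toward the average of the previous block, as in \citet{katyusha} and \citet{am}. Bounds on the movement of proximal iterates are used to save queries in matrix games by \citet{kos}. The smooth variant uses the contracted functions of \citet{doikov}. The lower bounds adapt the chains of \citet{ws16} and \citet{cjjs21}. Our main new step is a resampling rule that keeps a table of nonsmooth losses accurate to $O(\eps)$, on average under the adversary's changing weights, at the price of $O(\log(1/\eps))$ passes over the data.

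\section{Minimizing Worst-Group Risk with Tables of Lower Bounds}\label{sec:ideas}
This section fixes the model and then explains informally the three devices behind the algorithm.

\paragraph{The Oracle Model.}
The set $\W\subset\R^d$ is closed and convex with Euclidean diameter at most one, and each $\ell_i:\R^d\to\R$ is convex. The algorithm knows $\W$ and $P$, and we assume $\sigma_i>0$ for all $i$. A query $(i,w)\in[N]\times\W$ returns $\ell_i(w)$ and $\nabla\ell_i(w)$, where $\nabla\ell_i$ is a fixed measurable choice of subgradient. Equivalently, it returns the \emph{cut}
\[
\cut(\ell_i,w):=\ell_i(w)+\ip{\nabla\ell_i(w),\,\cdot-w},
\]
an affine function that lies below $\ell_i$. We write $w^\star$ for a minimizer of \eqref{eq:obj} and $F^\star=F(w^\star)$. For diameter $R$ and Lipschitz constant $G$, or smoothness constant $L$, replace $\eps$ in our bounds by $\eps/(GR)$ or $\eps/(LR^2)$.

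\paragraph{Variance Reduction via One-Sided Errors.}
In a primal-dual method, the dual player must track the average risk of every group along the iterates to accuracy $\eps$. Plain sampling costs $\eps^{-2}$ queries per group. Suppose instead that we store a cut of each loss. Evaluating the cuts at the current iterate $w$ takes no queries and gives a table $l\le\ell(w)$, so only the error $e=\ell(w)-l$ has to be sampled. Since $e\ge0$, multiplicative concentration applies. If the sampled errors are inflated by a constant factor, then about $1/\eps$ samples per group give an \emph{upper} estimate of each average risk that is valid up to $\eps$. The price is a bias of order $\ip{p,e}$, where $p\in\mathcal P$ is the current weighting of the examples.

\paragraph{Bias Reduction via Resampled Cuts.}
A cut of a nonsmooth loss can be inaccurate very close to the point where it was taken. We therefore ask the primal player to keep the bias small. If $a_i$ is the stored cut, then $\ell_i-a_i$ is convex, and the player can descend on
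\[
\ell_i+\tfrac13(\ell_i-a_i)
\]
in place of $\ell_i$. This replaces the error of the cut at the iterate by its error at $w^\star$. The analysis of subgradient descent contains a favorable term of the same kind, which is usually dropped: the error at $w^\star$ of $\cut(\ell_i,w_t)$. We make the two cancel in expectation. Whenever the total weight given to example $i$ doubles, we retake $a_i$ at a random past iterate, chosen according to the weight that $i$ had at that iterate.

\paragraph{Query Reduction via Slow Iterates.}
The two devices above lead to $\Ot(N+M/\eps+\eps^{-2})$ queries, of which about $\sigma_i/\eps$ are spent on sampling the error of example $i$. This number shrinks in proportion to the range of that error. We split the run into $K_i$ blocks and store a second cut, taken at the average of the previous block. A weak pull toward that average keeps the iterates at a typical distance $K_i^{-1/2}$ from it. Example $i$ then costs $K_i+\sigma_i/(\eps\sqrt{K_i})$ queries, and the choice $K_i=(\sigma_i/\eps)^{2/3}$ gives \eqref{eq:liprate}.

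\section{The Ledger Algorithm}\label{sec:alg}
Algorithm~\ref{alg} combines the three devices. We first give its parameters and then state its guarantees.

\paragraph{Setting the Parameters.}
Let $\Lambda=1+\ln M$, and let $\lceil x\rceil_2$ be the least element of $\{1,2,4,\ldots\}$ that is at least $x$. For $\eps\le1/12$, set
\begin{equation}\label{eq:params}
\begin{gathered}
T=\Big\lceil\frac{G^2\Lambda}{\eps^2}\Big\rceil_2,\qquad
K_i=\Big\lceil\Big(\frac{\Lambda\sigma_i}{\eps}\Big)^{2/3}\Big\rceil_2,\qquad
K=\sum_{i=1}^NK_i,\qquad
\lambda_i=\frac{\eps K_i^2}{K},\\
\eta=\frac1{4\eps T},\qquad
\delta=\frac{\Lambda}{\eps T},\qquad
\theta=5\ln\frac54 .
\end{gathered}
\end{equation}
Here $G=1$; the smooth variant uses another value. Each $K_i$ divides $T$. For example $i$, the rounds are split into $K_i$ consecutive \emph{blocks} of length $T/K_i$. We call $a_i$ the \emph{resampled cut}, $b_i$ the \emph{local cut}, and $W_{t,i}$ the \emph{clock} of example $i$. Since $\delta\le\eps$, the probabilities $\pi_i$ are at most $10\eps<1$.

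\begin{algorithm}[t]
\caption{Ledger}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} initial point $w_1\in\W$, weights $P$, tolerance $\eps$, parameters \eqref{eq:params}.
\State Query every loss at $w_1$. Delete from $P$ the groups with $f_g(w_1)<F(w_1)-2G$.\label{line:delete}
\State Set $S_g\gets0$ for each group. Set $W_{0,i}\gets0$ and $a_i\gets\cut(\ell_i,w_1)$ for each example.
\For{$t=1,\ldots,T$}
  \State $q_g\gets e^{\delta S_g}/\sum_he^{\delta S_h}$ for each $g$, and $p\gets P^\top q$.
  \For{$i=1,\ldots,N$, with independent randomness,}
    \If{a block of $i$ starts at $t$}\Comment{\textbf{Local cut}}
      \State $c_i\gets$ the average of the iterates in its previous block ($w_1$ if $t=1$), and $b_i\gets\cut(\ell_i,c_i)$.
    \EndIf
    \State $W_{t,i}\gets W_{t-1,i}+Np_i/(\eps T)$.
    \If{$W_{t-1,i}<2^k\le W_{t,i}<2^{k+1}$ for an integer $k\ge0$}\Comment{\textbf{Resampled cut}}
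      \State Draw $z$ uniformly from $(2^{k-1},2^k]$, and let $s$ be the first round with $W_{s,i}\ge z$.
      \State $a_i\gets\cut(\ell_i,w_s)$.\label{line:resample}
    \EndIf
    \State $l_i\gets\max\{a_i(w_t),b_i(w_t)\}$, \ $\beta_i\gets2\norm{w_t-c_i}$, \ $\pi_i\gets5\delta\sigma_i\beta_i$.\Comment{\textbf{Error estimate}}
    \State With probability $\pi_i$, query $\ell_i(w_t)$ and set $\hat e_i\gets(\ell_i(w_t)-l_i)/\pi_i$. Otherwise $\hat e_i\gets0$.\label{line:probe}
  \EndFor
  \State $S\gets S+P(l+\theta\hat e)$.\Comment{\textbf{Dual update}}
  \State Draw $j\sim p$ and set $u\gets\frac43\nabla\ell_j(w_t)-\frac13\nabla a_j$.\label{line:grad}\Comment{\textbf{Primal update}}
  \State $w_{t+1}\gets\operatorname{Proj}_\W\big(w_t-\eta\,[\,u+\sum_i\lambda_i(w_t-c_i)\,]\big)$.
\EndFor
\Statex \textbf{Output:} $\bar w=\frac1T\sum_{t=1}^Tw_t$.
\end{algorithmic}
\end{algorithm}

\paragraph{Computational Aspects.}
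Our guarantees concern queries. A direct implementation also evaluates every stored cut in every round, which takes $O(Nd+\operatorname{nnz}(P))$ arithmetic operations, and it stores the past iterates. The running time is polynomial. Unlike that of \citet{ch}, it is not bounded by $d$ times the number of queries.

\paragraph{Convergence Analysis.}
The following is our main result. It is proved in Appendix~\ref{app:analysis}.

\begin{theorem}\label{thm:lip}
Let the losses be convex and $1$-Lipschitz, and let $\eps\le1/12$. The output of Ledger satisfies $\E F(\bar w)-F^\star\le13\eps$, and its expected number of queries is
\[
O\Big(N\log\frac1\eps+\sum_{i=1}^N\Big(\frac{\Lambda\sigma_i}{\eps}\Big)^{2/3}+\frac{\Lambda}{\eps^2}\Big).
\]
\end{theorem}

No bound on the values of the losses is assumed. Since $\sum_i\sigma_i\le\min\{M,N\}$, H\"older's inequality gives $\sum_i\sigma_i^{2/3}\le N^{1/3}\min\{M,N\}^{2/3}$. The upper bound in Table~\ref{tab:rates} therefore holds for overlapping and uneven groups too. If every group is uniform over at least $1/\eps$ examples, the complexity is $\Ot(N+\eps^{-2})$.

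\paragraph{A Variant for Smooth Losses.}
For smooth losses, we run the same loop on contracted copies of the losses, which are $K_i$ times smoother, and we restart it logarithmically many times. Let $p^\star$ maximize $\sum_i\sqrt{p_i}$ over $\mathcal P$. Appendix~\ref{app:smooth} describes the variant and proves the following.

\begin{theorem}\label{thm:smooth}
Let the losses be convex with $1$-Lipschitz gradients, and let $\eps\le1/12$. The smooth variant of Ledger returns $\hat w$ with $\E F(\hat w)-F^\star\le26\eps$, and its expected number of queries is
\[
O\Big(N\log^2\frac1\eps+\log\frac1\eps\cdot\sum_{i=1}^N\Big[\Big(\frac{\Lambda\sigma_i}{\eps}\Big)^{1/3}+\Big(\frac{p_i^\star}{\eps}\Big)^{1/2}\Big]\Big).
\]
\end{theorem}

\section{Lower Bounds}\label{sec:lower}
Define $\Qlip(P,\eps)$ as the infimum of all $Q$ with the following property. For every $d$ and $\W$, some randomized algorithm has expected suboptimality at most $\eps$ and makes at most $Q$ queries in expectation, on every instance with convex $1$-Lipschitz losses. Define $\Qsm(P,\eps)$ in the same way for convex $1$-smooth losses. The next theorem is proved in Appendix~\ref{app:lower}.

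\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that, for every $P$ and every $\eps\le1/12$,
\begin{align*}
N+\Qlip(P,\eps)&\ge\frac{c}{\log(1/\eps)}\sum_{i=1}^N\Big(\frac{\sigma_i}{\eps}\Big)^{2/3}+\frac c{\eps^2},\\
N+\Qsm(P,\eps)&\ge\frac{c}{\log(1/\eps)}\sum_{i=1}^N\Big[\Big(\frac{\sigma_i}{\eps}\Big)^{1/3}+\Big(\frac{p^\star_i}{\eps}\Big)^{1/2}\Big].
\end{align*}
If $M\ge2$ and the rows of $P$ have disjoint supports, then both complexities are also at least $N/3$.
\end{theorem}

For a partition with uniform weights, $\sigma_i$ is the reciprocal of the size of the group of $i$, and $p^\star$ is uniform. The three theorems then give an explicit price for each group.

\begin{corollary}
If the examples are partitioned into $M\ge2$ uniformly weighted groups of sizes $n_1,\ldots,n_M$, then
\[
\Qlip=\Tt\Big(N+\eps^{-2/3}\sum_{g=1}^Mn_g^{1/3}+\eps^{-2}\Big),\qquad
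\Qsm=\Tt\Big(N+\eps^{-1/3}\sum_{g=1}^Mn_g^{2/3}+\sqrt{N/\eps}\Big).
\]
\end{corollary}

For example, take $N=\eps^{-2}$ Lipschitz losses in $M=\eps^{-4/3}$ equal groups. The best earlier bound is $\Ot(\eps^{-8/3})$, and $N+M\eps^{-2/3}+\eps^{-2}$ would be $O(\eps^{-2})$. The true complexity is $\Tt(\eps^{-20/9})$.

\section{Discussion}
We have characterized the dimension-free query complexity of convex group DRO for Lipschitz losses and for smooth losses. For Lipschitz losses, the groups matter only through the peak weights, up to logarithmic factors and one pass over the data. Three questions remain. The first is whether the same rates are attainable with $\Ot(d)$ arithmetic operations per query. The second is the exact logarithmic dependence, which matters when $M$ is exponentially large. The third is the complexity below one pass, where bounded losses or nearly identical groups can make it unnecessary to read every example.

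\clearpage
\appendix
\part*{Appendix}
Appendix~\ref{app:notation} lists the notation. Appendix~\ref{app:analysis} analyzes Ledger, Appendix~\ref{app:smooth} treats smooth losses, and Appendix~\ref{app:lower} proves the lower bounds.

\section{Summary of Notation}\label{app:notation}
A subscript $t$ marks the value that a variable of Algorithm~\ref{alg} has at the end of round $t$. In particular, $q_t$ and $p_t$ are computed from $S_{t-1}$. Omitting the subscript $i$ gives the vector over all examples.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$\ell_{t,i}$ & Working loss of example $i$ in round $t$; equal to $\ell_i$ in Algorithm~\ref{alg}.\\
$e_{t,i}=\ell_{t,i}(w_t)-l_{t,i}$ & Error of the table at the iterate.\\
$r_{t,i}=\ell_{t,i}(w_t)-a_{t,i}(w_t)$ & Error of the resampled cut at the iterate.\\
$A_{t,i}=\ell_{t,i}(w^\star)-a_{t,i}(w^\star)$ & Error of the resampled cut at $w^\star$.\\
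$D_{t,i}=\ell_{t,i}(w^\star)-\cut(\ell_{t,i},w_t)(w^\star)$ & Error at $w^\star$ of the cut at $w_t$, whether or not it is queried.\\
$\rho_i^2=\frac1T\sum_t\E\norm{w_t-c_{t,i}}^2$ & Mean squared distance to the center $c_{t,i}$.\\
$U=\sum_i\lambda_i\rho_i^2=\frac\eps K\sum_iK_i^2\rho_i^2$ & Total movement.\\
$\E_t$ & Expectation given all earlier rounds and the cuts of round $t$.\\
\bottomrule
\end{tabular}
\end{center}

\section{Convergence Analysis of Ledger}\label{app:analysis}
We analyze a slightly more general loop, so that the same lemmas cover the smooth variant. For each example $i$, the rounds form $m_i$ \emph{epochs}. Either the whole run is one epoch ($m_i=1$), or each block is an epoch ($m_i=K_i$). The loop uses a convex \emph{working loss} $\ell_{t,i}$ in place of $\ell_i$. It is determined at the start of each epoch and is constant during the epoch. At the start of an epoch, the clock is reset to zero and $a_i$ is reset to the new local cut $b_i$. The round $s$ in line~\ref{line:resample} is taken within the current epoch.

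The $K_i$ may be any powers of two that are at most $T$. The other parameters are given by \eqref{eq:params}, for some $G\ge1$. We assume the following.
\begin{itemize}
\item[(H1)] On $\W$, each $\ell_i$ is $G$-Lipschitz and $\ell_i-2G\le\ell_{t,i}\le\ell_i$.
\item[(H2)] A cut of $\ell_{t,i}$ at any point of $\W$ has error at most $2/m_i$ on $\W$. The number $\beta_{t,i}$ is a function of $w_t$ and $c_{t,i}$ that satisfies $\ell_{t,i}(w_t)-b_{t,i}(w_t)\le\beta_{t,i}\le2$.
\item[(H3)] $\E_tu_t=\sum_ip_{t,i}\big(\frac43\nabla\ell_{t,i}(w_t)-\frac13\nabla a_{t,i}\big)$ and $\eta\,\E_t\norm{u_t}^2\le3\eta G^2+\frac1{12}\ip{p_t,r_t}$.
\end{itemize}
Algorithm~\ref{alg} satisfies these conditions with $G=m_i=1$. Indeed, the cut of a $1$-Lipschitz convex function at $c$ has error at most $2\norm{w-c}$ at $w$, and $\norm{u_t}\le5/3$.

Both stored cuts are cuts of the current working loss. Hence
\begin{equation}\label{eq:signs}
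0\le e_{t,i}\le\min\{r_{t,i},\beta_{t,i}\},\qquad A_{t,i}\ge0,\qquad D_{t,i}\ge0 .
\end{equation}
Let $w_0$ be the point at which line~\ref{line:delete} is executed. A deleted group has $f_g(w)\le f_g(w_0)+G<F(w_0)-G\le F(w)$ on $\W$, so deleting it does not change $F$. From now on $g$ ranges over the remaining groups, which satisfy
\begin{equation}\label{eq:range}
-3G\le f_g(w)-F(w_0)\le G\qquad\text{for all }w\in\W.
\end{equation}

The proof has three steps. Step 1 bounds the dual regret up to a bias $\ip{p_t,e_t}/4$. Step 2 controls the resampled cuts at $w^\star$. Step 3 shows that the primal update pays for both the bias and the movement $U$.

\subsection{Step 1: Bound the regret of the dual player.}
\begin{lemma}\label{lem:dual}
Under (H1) and (H2),
\[
\E\max_g\sum_{t=1}^T\big(P\ell_t(w_t)\big)_g\le\E\sum_{t=1}^T\ip{p_t,\ell_t(w_t)+\tfrac14e_t}+9\eps T .
\]
\end{lemma}
\begin{proof}
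Fix $t$ and $g$, and put $Y_i=5\delta P_{gi}\hat e_{t,i}$. Conditionally on the earlier rounds and the current cuts, the $Y_i$ are independent with means $5\delta P_{gi}e_{t,i}$. This includes the case $\pi_{t,i}=0$, in which $e_{t,i}=0$. They lie in $[0,1]$ because $P_{gi}\le\sigma_i$ and $0\le e_{t,i}\le\beta_{t,i}$. By the choice of $\theta$, we have $\exp(\pm\delta\theta P_{gi}\hat e_{t,i})=(5/4)^{\pm Y_i}$. Convexity gives $(5/4)^y\le1+y/4$ and $(4/5)^y\le1-y/5$ on $[0,1]$, so
\[
\E_t(5/4)^{Y_i}\le\exp\big(\tfrac54\delta P_{gi}e_{t,i}\big),\qquad
\E_t(4/5)^{Y_i}\le\exp\big(-\delta P_{gi}e_{t,i}\big).
\]
Multiply over $i$ and use $l_t+e_t=\ell_t(w_t)$. With $x_t:=P(\ell_t(w_t)+e_t/4)$, this gives
\begin{equation}\label{eq:mgf}
\E_t\,e^{\delta(S_{t,g}-S_{t-1,g})}\le e^{\delta x_{t,g}},\qquad
\E_t\,e^{-\delta(S_{t,g}-S_{t-1,g})}\le e^{-\delta(P\ell_t(w_t))_g}.
\end{equation}

Iterating the second inequality shows that $\E\exp\big(\delta[\sum_t(P\ell_t(w_t))_g-S_{T,g}]\big)\le1$ for each $g$. Summing over $g$ and applying Jensen's inequality, we get
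\begin{equation}\label{eq:under}
\E\max_g\Big[\sum_t\big(P\ell_t(w_t)\big)_g-S_{T,g}\Big]\le\frac{\ln M}\delta .
\end{equation}

Next, let $Z_t=\sum_ge^{\delta S_{t,g}}$. By (H1), \eqref{eq:signs} and \eqref{eq:range}, the numbers $x_{t,g}-F(w_0)$ lie in $[-5G,2G]$. Jensen's inequality, the first bound in \eqref{eq:mgf} and Hoeffding's lemma yield
\[
\E_t\ln\frac{Z_t}{Z_{t-1}}\le\ln\sum_gq_{t,g}e^{\delta x_{t,g}}\le\delta\ip{q_t,x_t}+\frac{49}8\delta^2G^2 .
\]
Since $Z_0\le M$ and $\delta\max_gS_{T,g}\le\ln Z_T$, we obtain
\[
\E\max_gS_{T,g}\le\frac{\ln M}\delta+\E\sum_t\ip{p_t,\ell_t(w_t)+\tfrac14e_t}+7\delta G^2T .
\]
Add \eqref{eq:under}. The claim follows because $(\ln M)/\delta\le\eps T$ and $\delta G^2T=G^2\Lambda/\eps\le\eps T$.
\end{proof}

\subsection{Step 2: Bound the error of the resampled cuts.}
The weights after a resampling depend on which cut was drawn. The proof handles this dependence by bounding their total before taking expectations.

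\begin{lemma}\label{lem:resample}
Under (H2),
\[
\E\sum_{t=1}^T\ip{p_t,A_t}\le4\,\E\sum_{t=1}^T\ip{p_t,D_t}+2\eps T .
\]
Moreover, line~\ref{line:resample} is executed at most $2m\log_2(1+1/\eps)$ times, where $m=\sum_im_i$.
\end{lemma}
\begin{proof}
Fix an example $i$ and one of its epochs, and drop the subscript $i$. Let $\mu=\eps T/N$, so that the clock advances by $p_t/\mu$ in round $t$. Let $W$ be the value of the clock at the end of the epoch. For $0<z\le W$, let $s(z)$ be the first round of the epoch in which the clock is at least $z$. Then
\begin{equation}\label{eq:clock}
\mu\int_0^WD_{s(z)}\,dz=\sum_{t\in\text{epoch}}p_tD_t .
\end{equation}
The rounds with $W_t<1$ have total weight less than $\mu$. By (H2), they contribute at most $2\mu/m_i$ to $\sum_tp_tA_t$.

For $k\ge0$, let $\mathcal T_k$ be the set of rounds of the epoch with $2^k\le W_t<2^{k+1}$. If $\mathcal T_k$ is nonempty, a cut is drawn in its first round and is used throughout $\mathcal T_k$. Let $A^{(k)}\ge0$ be the error of that cut at $w^\star$. Whatever happens after the draw, $\sum_{t\in\mathcal T_k}p_t\le\mu2^{k+1}$. Just before the draw, it is already determined that $\mathcal T_k\ne\emptyset$, and $D_{s(z)}$ is determined for all $z\le2^k$. The conditional mean of $A^{(k)}$ at that moment is $2^{1-k}\int_{2^{k-1}}^{2^k}D_{s(z)}\,dz$. Therefore
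\[
\E\sum_{t\in\mathcal T_k}p_tA_t
\le\mu2^{k+1}\,\E\big[\mathbf 1\{\mathcal T_k\ne\emptyset\}A^{(k)}\big]
=4\mu\,\E\Big[\mathbf 1\{\mathcal T_k\ne\emptyset\}\int_{2^{k-1}}^{2^k}D_{s(z)}\,dz\Big].
\]
The intervals $(2^{k-1},2^k]$ with $\mathcal T_k\ne\emptyset$ are disjoint subsets of $(0,W]$, and $D\ge0$. Summing over $k$ and using \eqref{eq:clock} gives
\[
\E\sum_{t\in\text{epoch}}p_tA_t\le4\,\E\sum_{t\in\text{epoch}}p_tD_t+\frac{2\mu}{m_i}.
\]
Summing over all epochs and examples proves the first claim.

An epoch with final clock value $W$ has no draws if $W<1$, and at most $1+\log_2W$ draws otherwise. In both cases there are at most $2\log_2(1+W)$. The final clock values of all $m$ epochs sum to $T/\mu=N/\eps$. By concavity, the total number of draws is at most $2m\log_2(1+N/(m\eps))$, and $m\ge N$.
\end{proof}

\subsection{Step 3: Cancel the bias and bound the movement.}
\begin{proposition}\label{prop:master}
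Under (H1)--(H3),
\[
\frac1T\,\E\max_g\sum_{t=1}^T\big(P\ell_t(w_t)\big)_g-F^\star+\frac U4\le13\eps .
\]
\end{proposition}
\begin{proof}
Let $v_t=\sum_i\lambda_i(w_t-c_{t,i})$. Since the projection is nonexpansive and $\norm{w_1-w^\star}\le1$,
\[
\sum_t\ip{u_t+v_t,w_t-w^\star}\le\frac1{2\eta}+\eta\sum_t\big(\norm{u_t}^2+\norm{v_t}^2\big).
\]
We have $\eta\sum_i\lambda_i\le\eta\eps\max_iK_i\le1/4$. The Cauchy--Schwarz inequality then gives $\eta\norm{v_t}^2\le\frac14\sum_i\lambda_i\norm{w_t-c_{t,i}}^2$. Also, $1/(2\eta)=2\eps T$ and $3\eta G^2T=3G^2/(4\eps)\le\frac34\eps T$. With (H3), we obtain
\begin{equation}\label{eq:ogd}
\E\sum_t\ip{u_t+v_t,w_t-w^\star}\le\frac{11}4\eps T+\frac1{12}\E\sum_t\ip{p_t,r_t}+\frac{TU}4 .
\end{equation}
We now bound the two parts of the left side from below.

For $v_t$, use the identity
\[
2\ip{w_t-c_{t,i},w_t-w^\star}=\norm{w_t-c_{t,i}}^2+\norm{w_t-w^\star}^2-\norm{c_{t,i}-w^\star}^2 .
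\]
By Jensen's inequality, the sum of $\norm{w_t-w^\star}^2$ over a block of $i$ is at least the sum of $\norm{c_{t,i}-w^\star}^2$ over the next block. The only negative terms left are those of the first block, and they total at most $T/K_i$. Since $\sum_i\lambda_i/K_i=\eps$,
\begin{equation}\label{eq:pull}
\E\sum_t\ip{v_t,w_t-w^\star}\ge\frac{TU}2-\frac{\eps T}2 .
\end{equation}

For $u_t$, the definitions in Appendix~\ref{app:notation} give
\begin{align*}
\ip{\nabla\ell_{t,i}(w_t),w_t-w^\star}&=\ell_{t,i}(w_t)-\ell_{t,i}(w^\star)+D_{t,i},\\
\ip{\nabla a_{t,i},w_t-w^\star}&=\ell_{t,i}(w_t)-\ell_{t,i}(w^\star)-r_{t,i}+A_{t,i}.
\end{align*}
By (H1), $\ip{p_t,\ell_t(w^\star)}\le\ip{p_t,\ell(w^\star)}\le F^\star$. Hence (H3) and Lemma~\ref{lem:resample} imply
\begin{align}
\E\sum_t\ip{u_t,w_t-w^\star}
&\ge\E\sum_t\ip{p_t,\ell_t(w_t)+\tfrac13r_t}-TF^\star+\frac13\E\sum_t\ip{p_t,4D_t-A_t}\notag\\
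&\ge\E\sum_t\ip{p_t,\ell_t(w_t)+\tfrac13r_t}-TF^\star-\frac23\eps T.\label{eq:desc}
\end{align}
Insert \eqref{eq:pull} and \eqref{eq:desc} into \eqref{eq:ogd}. Since $\frac13-\frac1{12}=\frac14$ and $\frac{11}4+\frac12+\frac23\le4$,
\[
\E\sum_t\ip{p_t,\ell_t(w_t)+\tfrac14r_t}-TF^\star+\frac{TU}4\le4\eps T .
\]
Finally, $e_t\le r_t$ by \eqref{eq:signs}, so Lemma~\ref{lem:dual} completes the proof.
\end{proof}

\subsection{Proof of Main Result}
\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Here $\ell_{t,i}=\ell_i$, and convexity gives $F(\bar w)\le\frac1T\max_g\sum_tf_g(w_t)$. Proposition~\ref{prop:master} therefore yields
\[
\big(\E F(\bar w)-F^\star\big)+U/4\le13\eps .
\]
Both terms on the left are nonnegative. This proves the accuracy claim, and it shows that $\sum_iK_i^2\rho_i^2\le52K$.

We count the queries. Initialization takes $N$, the local cuts take $K$, and line~\ref{line:grad} takes $T$. By Lemma~\ref{lem:resample}, line~\ref{line:resample} takes at most $2N\log_2(1+1/\eps)$. The expected number of queries in line~\ref{line:probe} is
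\[
\E\sum_{t,i}\pi_{t,i}\le10\sum_i\frac{\Lambda\sigma_i}\eps\rho_i\le10\sum_iK_i^{3/2}\rho_i\le10\sqrt K\Big(\sum_iK_i^2\rho_i^2\Big)^{1/2}\le73K .
\]
The theorem follows from $T\le2\Lambda/\eps^2$ and $K\le N+2\sum_i(\Lambda\sigma_i/\eps)^{2/3}$.
\end{proof}

\section{Accelerating Ledger for Smooth Losses}\label{app:smooth}
Assume that each $\ell_i$ is convex with a $1$-Lipschitz gradient. The set $\mathcal P$ contains a strictly positive vector and the square root has infinite slope at zero, so $p^\star$ is strictly positive. Its first-order optimality condition reads
\begin{equation}\label{eq:pstar}
\sum_i\frac{p_i}{\sqrt{p_i^\star}}\le\sum_i\sqrt{p_i^\star}\qquad\text{for all }p\in\mathcal P.
\end{equation}

\paragraph{Algorithm Description.}
Query every loss at an arbitrary $w_0\in\W$ and set $G=1+\max_i\norm{\nabla\ell_i(w_0)}$. All gradients on $\W$ then have norm at most $G$. Execute line~\ref{line:delete} once, at $w_0$. Let $w^{(0)}$ minimize $\max_g\sum_iP_{gi}\cut(\ell_i,w_0)$ over $\W$. These cuts have error at most $1/2$ on $\W$, so $F(w^{(0)})-F^\star\le1/2$.

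A \emph{stage} with tolerance $\eps$ and initial point $w_1$ runs the loop of Appendix~\ref{app:analysis}, starting from $S=0$, with the following choices.
\begin{enumerate}
\item Each block is an epoch, and $K_i=\big\lceil\max\{(\Lambda\sigma_i/\eps)^{1/3},(p_i^\star/\eps)^{1/2}\}\big\rceil_2$. Note that $K_i\le T$.
\item Number the blocks of example $i$ by $k=K_i+1,\ldots,2K_i$. Let $y_{i,K_i}=w_1$. After block $k$, set $y_{i,k}=((k-1)y_{i,k-1}+\bar w_{i,k})/k$, where $\bar w_{i,k}$ is the average of the iterates in that block. During block $k$, the working loss is
\[
\ell_{t,i}(w)=k\,\ell_i\Big(\frac{(k-1)y_{i,k-1}+w}k\Big)-(k-1)\,\ell_i(y_{i,k-1}).
\]
After one query at $y_{i,k-1}$, each cut of $\ell_{t,i}$ at a point of $\W$ costs one query in $\W$.
\item The error bound is $\beta_{t,i}=\norm{w_t-c_{t,i}}^2/(2K_i)$.
\item Line~\ref{line:grad} is replaced as follows. Draw independent Bernoulli variables $\chi_{t,i}$ with means $\pi'_{t,i}=48\eta p_{t,i}/K_i$, which are at most $12\eps\le1$. Query the examples with $\chi_{t,i}=1$ and set
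\[
u_t=\sum_{i:\,p_{t,i}>0}p_{t,i}\Big[\nabla a_{t,i}+\frac{4\chi_{t,i}}{3\pi'_{t,i}}\big(\nabla\ell_{t,i}(w_t)-\nabla a_{t,i}\big)\Big].
\]
\end{enumerate}
The stage returns $w^+=(w_1+\bar w)/2$. The value of $G$ affects the number of rounds, but a round need not make any query.

The variant runs stages $j=0,1,\ldots$ with tolerances $\eps_j=(3/4)^j/12$. Stage $j$ maps $w^{(j)}$ to $w^{(j+1)}$. The output is $w^{(j)}$ for the first $j$ at which $\eps_j$ is at most the target accuracy.

\subsection{Convergence Analysis}
\begin{lemma}\label{lem:stage}
A stage with tolerance $\eps\le1/12$ and initial gap $\Delta=F(w_1)-F^\star$ satisfies $\E F(w^+)-F^\star\le(\Delta+13\eps)/2$. Its expected number of queries is $O\big(K\log(1/\eps)+K\Delta/\eps\big)$.
\end{lemma}
\begin{proof}
We first verify the three conditions. Convexity gives $\ell_{t,i}\le\ell_i$. With $y=y_{i,k-1}$, the Lipschitz bound gives
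\[
\ell_{t,i}(w)=\ell_i(y)+k\big[\ell_i\big(y+(w-y)/k\big)-\ell_i(y)\big]\ge\ell_i(y)-G\ge\ell_i(w)-2G
\]
on $\W$, which proves (H1). The working loss is convex and $(1/K_i)$-smooth on $\R^d$. Its cut at $c$ therefore has error at most $\norm{w-c}^2/(2K_i)$ at $w$, which proves (H2).

The mean of $u_t$ is as required by (H3), and it has norm at most $5G/3$. Convexity and smoothness of the working loss give the standard inequality $\norm{\nabla\ell_{t,i}(w_t)-\nabla a_{t,i}}^2\le2r_{t,i}/K_i$. By independence,
\[
\eta\,\E_t\norm{u_t}^2\le3\eta G^2+\frac{16\eta}9\sum_{i:\,p_{t,i}>0}\frac{p_{t,i}^2}{\pi'_{t,i}}\cdot\frac{2r_{t,i}}{K_i}=3\eta G^2+\frac2{27}\ip{p_t,r_t},
\]
so (H3) holds.

Next, apply Jensen's inequality in each block of example $i$. Since $y_{i,2K_i}=w^+$ for every $i$,
\[
\frac1T\sum_t\ell_{t,i}(w_t)\ge\frac1{K_i}\sum_{k=K_i+1}^{2K_i}\big[k\,\ell_i(y_{i,k})-(k-1)\,\ell_i(y_{i,k-1})\big]=2\ell_i(w^+)-\ell_i(w_1).
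\]
Multiply by $P_{gi}$, sum over $i$ and maximize over $g$. The right side becomes at least $2F(w^+)-F(w_1)$. Proposition~\ref{prop:master} now gives
\[
2\big(\E F(w^+)-F^\star\big)+U/4\le\Delta+13\eps .
\]
This proves the first claim, and it shows that $\sum_iK_i^2\rho_i^2\le4K(13+\Delta/\eps)$.

The starts of the blocks take $2K$ queries. Resampling takes at most $2K\log_2(1+1/\eps)$ by Lemma~\ref{lem:resample}. For line~\ref{line:probe},
\[
\E\sum_{t,i}\pi_{t,i}=\frac52\sum_i\frac{\Lambda\sigma_i}{\eps K_i}\rho_i^2\le\frac52\sum_iK_i^2\rho_i^2\le10K\Big(13+\frac\Delta\eps\Big).
\]
For the directions $u_t$, the bound $K_i\ge\sqrt{p_i^\star/\eps}$ and \eqref{eq:pstar} give
\[
\sum_{t,i}\pi'_{t,i}=\frac{12}{\eps T}\sum_{t,i}\frac{p_{t,i}}{K_i}\le12\sum_i\sqrt{p_i^\star/\eps}\le12K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We claim that $\E F(w^{(j)})-F^\star\le26\eps_j$ for all $j$. This holds for $j=0$ because $1/2\le26/12$. The induction step follows from Lemma~\ref{lem:stage}, applied conditionally on $w^{(j)}$, because $(26+13)\eps_j/2=26\eps_{j+1}$. By the same lemma, the expected cost of stage $j$ is at most a constant times
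\[
\log\frac1{\eps_j}\cdot\Big(N+\sum_i\big[(\Lambda\sigma_i/\eps_j)^{1/3}+(p_i^\star/\eps_j)^{1/2}\big]\Big).
\]
There are $O(\log(1/\eps))$ stages, each with $\eps_j>\eps$, and the powers of $1/\eps_j$ grow geometrically. Summing over the stages gives the stated bound.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}
We hide the links of a chain in randomly chosen losses, as in \citet{ws16} and \citet{cjjs21}. We need nonnegative losses with a common zero, so we include the argument.

\paragraph{The Hard Instances.}
Fix a set $I\subseteq[N]$ of size $n\ge1$ and an integer $J\ge1$. Let $\W$ be the ball of radius $1/2$ about the origin in $\R^d$. Draw uniformly random orthonormal vectors $\xi_1,\ldots,\xi_J$. Independently, draw $i_1,\ldots,i_J$ independently and uniformly from $I$. Put
\[
x_0=\frac1{2\sqrt J},\qquad x_j(w)=\ip{\xi_j,w},\qquad\zeta=\frac{x_0}{4J},\qquad h_j(w)=\max\{0,\;x_{j-1}(w)-x_j(w)-\zeta\}.
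\]
We call $h_j$ the $j$th \emph{link}. The Lipschitz instance and the smooth instance are
\[
\ell_i=\frac12\max_{j:\,i_j=i}h_j\qquad\text{and}\qquad\ell_i=\frac18\sum_{j:\,i_j=i}h_j^2,
\]
with $\ell_i=0$ if example $i$ holds no link. The first is $1$-Lipschitz. The second is $1$-smooth because each coordinate $x_j$ occurs in at most two links. The oracle returns the subgradient of least norm, so its answer depends only on the loss near the query point. All losses are convex and nonnegative, and they vanish at $x_0\sum_j\xi_j\in\W$. Hence $F^\star=0$.

\begin{lemma}\label{lem:chain}
Let $d$ be large enough in terms of $n$ and $J$. Suppose that an algorithm makes at most $nJ/256$ queries in expectation on one of these random instances. Then, with probability at least $5/8$, its output $\hat w$ satisfies $\sum_jh_j(\hat w)\ge1/(4\sqrt J)$.
\end{lemma}
\begin{proof}
Define an \emph{ideal run} of the algorithm, with the same random seed, as follows. The run has a level, which is initially zero. At level $j<J$, a query to example $i_{j+1}$ raises the level to $j+1$. Each query is answered as if all links above the updated level were absent.

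Until the answer to the query that raises the level to $j$, the ideal run coincides with the run whose level is capped at $j-1$. That capped run is a function of the seed, $\xi_1,\ldots,\xi_{j-1}$ and $i_1,\ldots,i_{j-1}$. We use this fact twice.

First, call link $j$ \emph{fast} if level $j$ is reached within $n/16$ queries after level $j-1$. The index $i_j$ is uniform on $I$ and independent of the capped run, so this has probability at most $1/16$. By Markov's inequality, fewer than $J/2$ links are fast with probability at least $7/8$. In that case the level stays below $J$ during the first $nJ/32$ queries.

Second, given the variables that determine the capped run, $\xi_j$ is uniform on the unit sphere of a subspace of dimension greater than $d-J$. Each point $w$ queried or returned by the capped run thus has $\E\,x_j(w)^2\le1/(d-J)$. Apply Chebyshev's inequality and a union bound over at most $J(nJ/32+1)$ pairs of a link and a point. For large $d$, the following holds with probability at least $7/8$: every point $w$ that the ideal run queries or returns within its first $nJ/32$ queries has $|x_j(w)|<\zeta/2$ for all $j$ above the level at which $w$ was chosen.

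On this last event, consider one of these queries, chosen at level $j$. The links $j+2,\ldots,J$ vanish near the query point. Link $j+1$ belongs to the queried loss only if the query raises the level. The ideal answer is therefore the true answer, and by induction the ideal and true runs agree for $nJ/32$ queries.

By Markov's inequality, the true run stops within $nJ/32$ queries with probability at least $7/8$. All three events hold with probability at least $5/8$. In that case $|x_J(\hat w)|<\zeta/2$, and
\[
\sum_jh_j(\hat w)\ge x_0-x_J(\hat w)-J\zeta\ge x_0/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The sums over examples.}
On the event of Lemma~\ref{lem:chain}, we have $\max_jh_j(\hat w)\ge1/(4J^{3/2})$ and $\sum_jh_j(\hat w)^2\ge1/(16J^2)$. Since the losses are nonnegative, $F\ge\sigma_i\ell_i$ for every $i$. Since $p^\star\in\mathcal P$, we also have $F\ge\ip{p^\star,\ell}$. For a threshold $s>0$, take $I=\{i:\nu_i\ge s\}$, with $\nu$ as in the following table. The last column bounds $F(\hat w)$ on that event.
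\begin{center}
\begin{tabular}{llll}
\toprule
Instance & $\nu$ & $\alpha$ & Lower bound on $F(\hat w)$\\
\midrule
Lipschitz & $\sigma$ & $2/3$ & $s/(8J^{3/2})$\\
Smooth & $\sigma$ & $1/3$ & $s/(128J^3)$\\
Smooth & $p^\star$ & $1/2$ & $s/(128J^2)$\\
\bottomrule
\end{tabular}
\end{center}
Let $J=\lfloor(s/(256\eps))^\alpha\rfloor$, and let $\mathsf Q$ be the complexity of the relevant class. If $I\ne\emptyset$ and $J\ge1$, each bound in the table is at least $2\eps$. An algorithm with at most $|I|J/256$ expected queries then has expected error at least $\frac58\cdot2\eps>\eps$. Hence $256\,\mathsf Q\ge|I|J$, which is also true if $I=\emptyset$ or $J=0$. Adding $N\ge|I|$ gives
\[
N+256\,\mathsf Q\ge\big|\{i:\nu_i\ge s\}\big|\cdot\Big(\frac s{256\eps}\Big)^{\alpha}\qquad\text{for all }s>0 .
\]
The examples with $s\le\nu_i<2s$ therefore contribute $O(N+\mathsf Q)$ to $\sum_i(\nu_i/\eps)^\alpha$. The interval $[\eps,1]$ is covered by $O(\log(1/\eps))$ such ranges, and the examples with $\nu_i<\eps$ contribute at most $N$. Thus $\sum_i(\nu_i/\eps)^\alpha=O((N+\mathsf Q)\log(1/\eps))$ in each of the three cases.

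\emph{The term $\eps^{-2}$.}
If all losses are equal, then \eqref{eq:obj} is the minimization of a single convex $1$-Lipschitz function. On a ball of diameter one in sufficiently high dimension, every randomized first-order algorithm needs $\Omega(\eps^{-2})$ queries for this task once $\eps$ is below a universal constant \citep{ny,ws17}. For larger $\eps$, the bound follows from $N\ge1$.

\emph{The term $N$.}
Suppose that $M\ge2$ and that the rows of $P$ have disjoint supports. Let $\W=[-1/2,1/2]$. In the base instance, $\ell_i(w)=w$ in the first group and $\ell_i(w)=-w$ in all others, so $F(w)=|w|$. By Markov's inequality, an $\eps$-accurate algorithm has $|\hat w|\le1/4$ with probability at least $1-4\eps\ge2/3$.

Now add the constant $1/\sigma_i$ to a single loss $\ell_i$. The objective becomes $1+w$ or $1-w$, and every $w$ with $|w|\le1/4$ has error at least $1/4$. The same algorithm now has $|\hat w|\le1/4$ with probability at most $1/3$. The two runs agree until example $i$ is queried, so the base run queries it with probability at least $1/3$. Summing over $i$ gives $N/3$ expected queries. These losses are affine, so the bound holds for both classes.
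\end{proof}

\end{document}
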